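\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prn}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{On Combining Estimators of Unknown Correlation Under Quadratic Loss: The Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nkurunziza [arXiv:1509.01541], extending Judge and Mittelhammer (2004), gives $k\geqslant3$ as a sufficient dimension, whatever the correlation, for a Stein-type combination of an unbiased estimator and a possibly biased competitor to improve on the former. That combination is tuned using the correlation. We determine when a single estimator can improve, uniformly in the target parameter, for all biases and all correlations. If the covariance matrix of the competitor is $\rho^2$ times that of the base estimator, this is possible if and only if $k(1-\rho)>2$. The negative half covers all estimators, the boundary case, and every elliptical law with finite variance. For arbitrary marginal covariance matrices, we give a necessary and sufficient condition and an explicit effective dimension $d$. Improvement is possible if $d>2$ and impossible if $d\leqslant1$, and both constants are optimal. If the competitor has a singular covariance matrix, three directions of higher precision are necessary and sufficient. Finally, for scale mixtures of normal laws, the same criterion holds under completely unknown dependence exactly when the tails are $O(s^{-3})$.
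\end{abstract}

\section{Introduction and statistical model}
\subsection{Introduction}
A statistician often holds two estimators of a parameter $\beta\in\R^k$: an unbiased base estimator $\hat\beta$, and a competitor $\tilde\beta$ which is more precise but may be biased. The method of Stein~(1956) and James and Stein~(1961) suggests shrinking the first toward the second. Green and Strawderman~(1991) did this for independent estimators. Kim and White~(2001) and Judge and Mittelhammer~(2004) [JM] allowed correlation, the latter under the condition $k\geqslant5$. Nkurunziza~(2015) lowered this to $k\geqslant3$ for any correlation, and treated elliptical and singular distributions.

The result of Nkurunziza~(2015) is that, for $k\geqslant3$, the risk is a finite quadratic function of the shrinkage constant. The constants that reduce the risk depend on the bias and on the cross-covariance. Later work also takes the cross-covariance to be zero, known or estimable; see Hansen~(2016), Cheng \emph{et al.}~(2019), Jing \emph{et al.}~(2026) and Lin \emph{et al.}~(2026). Yet this is often the one quantity that is missing. Two studies report their own covariance matrices, while the overlap of their samples or inputs is not recorded. Conservative linear methods exist for this situation when both estimators are unbiased (Julier and Uhlmann,~1997; Valassi and Chierici,~2014), but they give no protection against bias.

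In this paper, we ask when the base estimator can be improved \emph{without knowing} the correlation. The answer depends on the precision of the competitor, and the dimension required can be arbitrarily large.

The closest mathematical precedents that we know are Brown~(1975) and Shinozaki~(1980), who sought one estimator of a location vector that improves under a whole class of losses. Their problem leads to the same kind of differential inequality as ours, with positive definite coefficient matrices and a fixed error law. Here the matrices may be nonsymmetric or singular, and the law of the data changes with them.

Section~\ref{sec:model} gives the model and summarizes the results. Section~\ref{sec:class} describes the estimators and their risk. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:concl} concludes. The more technical proofs are in the Appendix.

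\subsection{Statistical model and main contributions}\label{sec:model}
Let $k\geqslant2$. We observe
\[
\hat\beta=\beta+U,\qquad \tilde\beta=\beta+\gamma+V,
\]
where $\beta,\gamma\in\R^k$ are unknown. The law $P$ of $(U,V)$ is an unknown member of a family $\cP$. It has mean zero and covariance matrix
\[
\Omega=\begin{pmatrix}A&\Sigma\\ \Sigma'&\Phi\end{pmatrix}.
\]
We put $W=U-V$, $\mu=-\gamma$, and
\[
D=\hat\beta-\tilde\beta=\mu+W,\qquad C=\E(UW')=A-\Sigma,\qquad \Xi=\cov(W).
\]

Fix a spherically symmetric vector $Z\in\R^{2k}$ with $\E(ZZ')=I$, called the generator. For a nonempty compact set $\cS$ of nonnegative definite matrices, let $\cE(\cS)$ be the family of laws of $\Omega^{1/2}Z$, $\Omega\in\cS$. Our main case is the family $\cE(A,\Phi,r_0)$. Here $A$ and $\Phi$ are known, $A$ is positive definite, and $\Sigma$ is any matrix with
\begin{equation}\label{corr}
|u'\Sigma v|\leqslant r_0\,(u'Au)^{1/2}(v'\Phi v)^{1/2}\quad\text{for all }u,v\in\R^k.
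\end{equation}
The number $r_0\in[0,1]$ bounds the canonical correlations. The value $r_0=1$ means that nothing is known about $\Sigma$.

Let $\rho_1\leqslant\dots\leqslant\rho_k$ be $r_0$ times the square roots of the eigenvalues of $A^{-1}\Phi$. Let $q$ be the number of $\rho_i$ smaller than one, and set
\begin{equation}\label{dt}
d=\sum_{i=1}^q(1-\rho_i),\qquad t_i=\frac{1-\rho_i}{1+\rho_i}\quad(i\leqslant q).
\end{equation}

We make four contributions. First, we give a necessary and sufficient condition for the existence of a uniformly better combination (Theorem~\ref{thm:main}). Second, we show that one exists if $d>2$ and that none exists if $t_1+\dots+t_{q-1}\leqslant1$ (Theorem~\ref{thm:dim}). These conditions are complementary when the $\rho_i$ are equal, which gives the threshold $k(1-\rho)>2$. Third, if $\Phi$ is singular, we show that the exact condition is $q\geqslant3$ (Theorem~\ref{thm:sing}). Fourth, we remove the assumption of a jointly elliptical law and find the tail condition that this requires (Theorems~\ref{thm:free} and~\ref{thm:tails}).

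We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the sum of singular values, $\preceq$ for the Loewner order, and $\ip{M}{N}=\tr(M'N)$. The Jacobian $\nabla g$ has entries $\partial_jg_i$. A dot denotes a derivative in one variable. The positive constants $c$ and $K$ may change from line to line, and do not depend on $\mu$ or on $P\in\cP$.

\section{A class of combined estimators and the risk function}\label{sec:class}
\subsection{Equivariant combinations}
The estimators that move by $b$ when $\hat\beta$ and $\tilde\beta$ both move by $b$ are those of the form $\hat\beta-g(D)$. We call any Borel map $g:\R^k\to\R^k$ a \emph{rule}. The estimator of JM has $g(x)=ax/\|x\|^2$. In general, $g(x)$ need not be parallel to $x$. The \emph{gain} of a rule is
\[
\Delta_P(\mu)=\mathrm{MSE}(\hat\beta)-\mathrm{MSE}(\hat\beta-g(D))=\E\left[2U'g(\mu+W)-\|g(\mu+W)\|^2\right].
\]
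A rule is \emph{safe} if, for each $P\in\cP$, $\Delta_P\geqslant0$ Lebesgue almost everywhere. We call the family $\cP$
\begin{itemize}
\item \emph{combinable} if some rule has $\Delta_P(\mu)\geqslant c/(1+\|\mu\|^2)$ for all $\mu$ and all $P\in\cP$;
\item \emph{rigid} if every safe rule vanishes almost everywhere.
\end{itemize}
The two properties exclude each other. A family that contains a rigid family is rigid.

\begin{prn}\label{prn:basic}
\begin{enumerate}
\item Both properties are unchanged if $(U,V)$ is replaced by $(LU,LV)$ for a fixed nonsingular $L$.
\item Let $g$ be safe and let $\phi$ be a smooth probability density with compact support. Then $\phi*g$ and all its derivatives are bounded, and its gain is at least $\phi*\Delta_P\geqslant0$ at every $\mu$.
\end{enumerate}
\end{prn}

To prove rigidity, it therefore suffices to consider \emph{smooth safe rules}. By this we mean bounded rules with bounded derivatives of all orders and with nonnegative gain everywhere.

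An estimator that is not equivariant can dominate $\hat\beta$ by ignoring $\tilde\beta$ and shrinking toward a fixed point. Its gain disappears as $\beta$ moves away from that point. The next result, a Hunt--Stein argument (see Kiefer,~1957), shows that in a rigid family no dominating estimator has a gain that is uniform in $\beta$.

\begin{prn}\label{prn:hs}
Let $\cP$ be rigid. Let $\delta(\hat\beta,\tilde\beta)$ be any estimator with $\mathrm{MSE}(\delta)\leqslant\tr(A)$ for all $\beta$, $\gamma$ and $P\in\cP$. Then $\sup_\beta\mathrm{MSE}(\delta)=\tr(A)$ for every $P\in\cP$ and almost every $\gamma$, and for every $\gamma$ if $W$ has a density.
\end{prn}

Both propositions are proved in the Appendix.

\subsection{Risk function}
We use the spherical form of the identity of Stein~(1981); see Brandwein and Strawderman~(2012) and Fathi \emph{et al.}~(2022). Let $Z^*$ be uniform on the centered ball whose random radius has law $r^2\Pr(\|Z\|\in dr)/(2k)$. By the divergence theorem, $\E[Z_ih(Z)]=\E[\partial_ih(Z^*)]$ for bounded smooth $h$ with bounded gradient. If $Z$ is Gaussian, $Z^*$ has the same law as $Z$.

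Define $U^*$ and $W^*$ from $Z^*$ as $U$ and $W$ are defined from $Z$. Let $\omega_P$ and $\omega_P^*$ be the laws of $W$ and $W^*$, which are symmetric. For a bounded smooth rule with bounded Jacobian,
\begin{equation}\label{risk}
\Delta_P=2\,\omega_P^**\ip{C}{\nabla g}-\omega_P*\|g\|^2.
\end{equation}

\section{Main results}\label{sec:main}
Let $\cC=\{A-\Sigma:\Omega\in\cS\}$. A \emph{field} on $\R^k$ is a smooth map $f:\R^k\setminus\{0\}\to\R^k$ with $f(sx)=f(x)/s$ for all $s>0$. It is \emph{positive} for $\cC$ if
\[
\ip{C}{\nabla f(x)}>0\quad\text{for all }x\neq0\text{ and }C\in\cC.
\]
There is no positive field on $\R^2$. Indeed, $\ip{C}{\nabla f}=\dv(C'f)$, and a planar field has the same flux through all circles centered at the origin.

We need three propositions. The first turns a positive field into a rule. The second gives a least favorable measure when there is no positive field. The third removes the dependence of the kernel $\omega_P^*$ in~\eqref{risk} on $P$.

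\begin{prn}\label{prn:reg}
If a positive field exists, there is a smooth $G:\R^k\to\R^k$ such that, for all $C\in\cC$ and $j=0,1,2$,
\[
\ip{C}{\nabla G(x)}\geqslant c(1+\|x\|)^{-2},\qquad \|\nabla^jG(x)\|\leqslant K(1+\|x\|)^{-1-j}.
\]
\end{prn}
\begin{proof}
By compactness and homogeneity, $\ip{C}{\nabla f(x)}\geqslant c\|x\|^{-2}$. Since $k\geqslant3$, $\nabla f$ is locally integrable and is the weak Jacobian of $f$ on $\R^k$. Take $G=\phi*f$, where $\phi$ is a smooth probability density supported in the unit ball.
\end{proof}

\begin{prn}\label{prn:dual}
If no positive field exists, there is a probability measure $\nu$ on pairs $(\theta,C)$, with $\|\theta\|=1$ and $C\in\cC$, such that $\int\ip{C}{\nabla f(\theta)}\,d\nu=0$ for every field $f$. Moreover,
\begin{equation}\label{divfree}
\int_0^\infty\!\!\int\ip{C}{\nabla F(r\theta)}\,d\nu\;r\,dr=0
\end{equation}
for every smooth $F:\R^k\to\R^k$ with compact support in $\R^k\setminus\{0\}$.
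\end{prn}
\begin{proof}
The functions $(\theta,C)\mapsto\ip{C}{\nabla f(\theta)}$ form a linear space of continuous functions on a compact set. This space does not meet the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems give $\nu$. For~\eqref{divfree}, use the field $f(x)=\int_0^\infty F(rx)\,dr$.
\end{proof}

\noindent\textbf{\underline{Assumption $(\mathcal H_1)$}}: \emph{Either $Z$ is Gaussian, or the column space of $\Xi$ is the same for all $\Omega\in\cS$.}

\begin{prn}\label{prn:kernel}
Under $(\mathcal H_1)$, there are an everywhere positive probability density $\kappa$ and probability densities $\lambda_P$, $P\in\cE(\cS)$, such that $\lambda_P*\omega_P^*=\kappa$ and $\lambda_P*\omega_P\geqslant c\kappa$.
\end{prn}
The proof is in the Appendix.

\begin{thm}\label{thm:main}
If a positive field for $\cC$ exists, then $\cE(\cS)$ is combinable. If none exists and $(\mathcal H_1)$ holds, then $\cE(\cS)$ is rigid.
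\end{thm}
\begin{proof}
In the first case, take $g=\epsilon G$, with $G$ from Proposition~\ref{prn:reg}. The ratio $(1+\|\mu+w\|)/(1+\|\mu\|)$ lies between $(1+\|w\|)^{-1}$ and $1+\|w\|$. So~\eqref{risk} gives
\[
(1+\|\mu\|)^2\Delta_P(\mu)\geqslant2\epsilon c\,\E(1+\|W^*\|)^{-2}-\epsilon^2K^2\,\E(1+\|W\|)^2.
\]
We have $\|W^*\|\leqslant K\|Z^*\|$ and $\|W\|\leqslant K\|Z\|$. Hence, for small $\epsilon$, the right side is bounded below by a positive constant.

In the second case, let $g$ be a smooth safe rule. Put $G=\kappa*g$ and $H=\kappa*\|g\|^2$, so that $\|G\|^2\leqslant H$. Convolving~\eqref{risk} with $\lambda_P$ gives
\begin{equation}\label{pointwise}
2\ip{C}{\nabla G(x)}\geqslant cH(x)\quad\text{for all }x\in\R^k,\ C\in\cC.
\end{equation}
Apply~\eqref{divfree} to $F(x)=u(\|x\|)^2G(x)$, where $u$ is smooth with compact support in $(0,\infty)$. Write $dm=d\nu\,r\,dr$. By~\eqref{pointwise} and the Cauchy--Schwarz inequality,
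\[
c\int u^2H\,dm\leqslant-4\int u\dot u\,G'C\theta\,dm\leqslant K\Big(\int u^2H\,dm\Big)^{1/2}\Big(\int_0^\infty\dot u^2\,r\,dr\Big)^{1/2}.
\]
Take $u(r)=\chi(n^{-1}\log r)$, where $\chi$ is smooth with compact support and $\chi(0)=1$. As $n\to\infty$, $u\to1$ pointwise and $\int\dot u^2r\,dr=O(1/n)$. Fatou's lemma gives $\int H\,dm=0$, so $H$ vanishes at some point. Since $\kappa$ is positive everywhere, $g=0$.
\end{proof}

The last step is the method of Blyth~(1951), with the logarithmic cutoff that underlies admissibility in two dimensions (Brown,~1971). Here the prior ties the correlation to the direction of the bias, and it has the volume growth of a plane.

\begin{cor}\label{cor:inv}
Suppose that $(\mathcal H_1)$ holds and that $O\cC O'=\cC$ for all orthogonal $O$. Then $\cE(\cS)$ is combinable if $\tr(C)-2\theta'C\theta$ has one strict sign over all $C\in\cC$ and all unit vectors $\theta$. Otherwise it is rigid.
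\end{cor}
\begin{proof}
If $f$ is positive, so is the Haar average of $O'f(Ox)$. This average has the form $ax/\|x\|^2$, with Jacobian $a(I-2\theta\theta')$ at $\theta$.
\end{proof}

Thus, when the orientation of $C$ is unknown, a trace condition of the type in Bock~(1975) limits every estimator.

\subsection{The critical dimension}
We now consider $\cE(A,\Phi,r_0)$. By Proposition~\ref{prn:basic}, we may use \emph{canonical coordinates}, in which $A=I$, $\Phi$ is diagonal, and $r_0\Phi^{1/2}=R=\diag(\rho_1,\dots,\rho_k)$. Condition~\eqref{corr} becomes $\Sigma=BR$ with $\|B\|\leqslant1$. Hence, for every matrix $J$,
\begin{equation}\label{nuclear}
\cC=\{I-BR:\|B\|\leqslant1\},\qquad \min_{C\in\cC}\ip{C}{J}=\tr(J)-\|JR\|_*.
\end{equation}
Let $R_n=\diag(\rho_1,\dots,\rho_n)$. When the $\rho_i$ differ, we cannot average over rotations. The following construction takes the place of that average.

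\begin{prn}\label{prn:frame}
Let $n\geqslant2$ and $p_1,\dots,p_{n-1}>0$. There is a random orthonormal basis $(y,v_1,\dots,v_{n-1})$ of $\R^n$ with two properties. For each $j\leqslant n-1$, the span of $y,v_1,\dots,v_j$ contains the first $j$ coordinate vectors. For every $\R^n$-valued map $f$ that is smooth near the unit sphere,
\begin{equation}\label{frame}
\E\sum_{j=1}^{n-1}p_j\,v_j'\nabla f(y)v_j=\Big(\sum_{j=1}^{n-1}p_j\Big)\E[y'f(y)].
\end{equation}
\end{prn}
\begin{proof}
For $n=2$, take $y=(\sin\alpha,\cos\alpha)$ with $\alpha$ uniform on $[0,2\pi)$, and $v_1=\partial_\alpha y$. Since $\partial_\alpha v_1=-y$,
\begin{equation}\label{angle}
v_1'\nabla f(y)v_1=\partial_\alpha(v_1'f)+y'f,
\end{equation}
and the first term on the right has mean zero.

For $n\geqslant3$, let $(w,w_2,\dots,w_{n-1})$ be the basis of $\R^{n-1}$ given by induction for $p_2,\dots,p_{n-1}$. Put $p=p_2+\dots+p_{n-1}$. Draw $\alpha$ independently, with density proportional to $(\cos\alpha)^{p/p_1}$ on $(-\pi/2,\pi/2)$. Set
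\[
y=(\sin\alpha,\,w\cos\alpha),\qquad v_1=(\cos\alpha,\,-w\sin\alpha),\qquad v_j=(0,w_j)\quad(j\geqslant2).
\]
The vectors $y,v_1$ span the same plane as $(1,0)$ and $(0,w)$, which gives the first property.

For fixed $\alpha$, apply the induction hypothesis to the last $n-1$ components of $w\mapsto f(\sin\alpha,w\cos\alpha)$. Since $(0,w)=y\cos\alpha-v_1\sin\alpha$, we obtain
\[
\E\sum_{j\geqslant2}p_j\,v_j'\nabla f(y)v_j=p\,\E[y'f-\tan\alpha\;v_1'f].
\]
Here $\tan\alpha$ is integrable because $p>0$. Identity~\eqref{angle} still holds, and the density of $\alpha$ vanishes at both endpoints. Integration by parts gives
\[
p_1\E[v_1'\nabla f(y)v_1]=p\,\E[\tan\alpha\;v_1'f]+p_1\E[y'f].
\]
Adding the last two identities proves~\eqref{frame}.
\end{proof}

\begin{thm}\label{thm:dim}
Let $\cP=\cE(A,\Phi,r_0)$, with any generator.
\begin{enumerate}
\item If $q\geqslant3$ and some field $f$ on $\R^q$ satisfies $\dv f>\|(\nabla f)R_q\|_*$, then $\cP$ is combinable. Otherwise it is rigid. In particular, the answer does not depend on the generator.
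\item If $d>2$, then $\cP$ is combinable.
\item If $t_1+\dots+t_{q-1}\leqslant1$, then $\cP$ is rigid.
\end{enumerate}
\end{thm}
\begin{proof}
1. Suppose that, for some $3\leqslant n\leqslant q$, a field on $\R^n$ satisfies $\dv f>\|(\nabla f)R_n\|_*$. Apply Theorem~\ref{thm:main} and~\eqref{nuclear} to the first $n$ canonical coordinates of both estimators, and leave the other coordinates of $\hat\beta$ unchanged. This shows that $\cP$ is combinable.

For the converse, consider the subfamily $\Sigma=\diag(B_qR_q,I_{k-q})$, $\|B_q\|\leqslant1$. It satisfies~\eqref{corr} because $\rho_i\geqslant1$ for $i>q$. In this subfamily, $C=\diag(C_q,0)$ with $C_q=I-B_qR_q$ nonsingular. The matrix $\Xi$ is block diagonal. Its second block is fixed, and its first block is positive definite because $\Xi-C'C=\cov(W-C'U)\succeq0$. So $(\mathcal H_1)$ holds.

If $\cP$ is not rigid, Theorem~\ref{thm:main} gives a positive field for this subfamily. If $q\leqslant2$, its first two components, restricted to the plane of the first two coordinates, form a positive field on $\R^2$, which is impossible. So $q\geqslant3$, and the first $q$ components, restricted to $\R^q$, form the required field.

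2. Here $q\geqslant d>2$. At a unit vector $\theta\in\R^q$, the field $f(x)=x/\|x\|^2$ has the orthogonal Jacobian $I-2\theta\theta'$. Therefore
\begin{equation}\label{js}
\dv f-\|(\nabla f)R_q\|_*=\frac{q-2-\tr(R_q)}{\|x\|^2}=\frac{d-2}{\|x\|^2}.
\end{equation}

3. By part 1, we may assume that $q\geqslant3$. Then $t_1<1$, so $R_q$ is nonsingular. Put $T=\diag(t_1,\dots,t_q)$ and $N=(R_q^{-1}+I)^{1/2}$, so that $NTN=R_q^{-1}-I$. If $M$ is symmetric and $T\preceq M\preceq I$, then $B=R_q^{-1}-NMN$ satisfies $-I\preceq B\preceq I$, and $NMNR_q=I-BR_q$. Suppose that $f_0$ is a field as in part 1. Then $f(y)=Nf_0(R_qNy)$ is a field, and
\begin{equation}\label{sandwich}
\ip{M}{\nabla f(y)}=\ip{NMNR_q}{\nabla f_0(R_qNy)}>0\quad\text{whenever }T\preceq M\preceq I.
\end{equation}

Let $p_j=t_j$ for $2\leqslant j\leqslant q-1$, and choose $p_1\geqslant t_1$ so that $\sum p_j=1$. Take the basis of Proposition~\ref{prn:frame}, and let $\Pi_j$ be the orthogonal projection on the span of $y,v_1,\dots,v_j$. Define
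\[
M=yy'+\sum_{j=1}^{q-1}p_jv_jv_j'=(1-p_1)yy'+\sum_{j=1}^{q-2}(p_j-p_{j+1})\Pi_j+p_{q-1}I.
\]
The first expression shows that $M\preceq I$. In the second, all coefficients are nonnegative and $\Pi_j\succeq\diag(I_j,0)$. Hence $M\succeq\diag(p_1,\dots,p_{q-1},p_{q-1})\succeq T$. Euler's identity gives $y'\nabla f(y)y=-y'f(y)$. So~\eqref{frame} yields $\E\ip{M}{\nabla f(y)}=0$, which contradicts~\eqref{sandwich}.
\end{proof}

\begin{cor}\label{cor:iso}
Let $\Phi=\rho^2A$ with $\rho\geqslant0$. For every generator, $\cE(A,\Phi,r_0)$ is combinable if $k(1-r_0\rho)>2$, and rigid if $k(1-r_0\rho)\leqslant2$.
\end{cor}
\begin{proof}
If $r_0\rho\geqslant1$, then $q=0$. Otherwise $d=k(1-r_0\rho)$, and $(k-1)t_1\leqslant1$ is equivalent to $d\leqslant2$.
\end{proof}

\begin{rem}
Since $1-\rho_i=2t_i/(1+t_i)$, the family is combinable if $\sum_{i\leqslant q}t_i>1+\max t_i$ and rigid if $\sum_{i\leqslant q}t_i\leqslant1+\min t_i$.
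\end{rem}

In the Gaussian case, $d$ also replaces $k$ in the James--Stein constant.

\begin{prn}\label{prn:opt}
Let $Z$ be Gaussian, $A=\sigma^2I$, $q=k$ and $d>2$. The rule $g(x)=\sigma^2(d-2)x/\|x\|^2$ satisfies
\[
\Delta_P(\mu)\geqslant\frac{\sigma^4(d-2)^2}{\|\mu\|^2+\tr(\Xi)}\quad\text{for all }\mu\text{ and all }P\in\cE(A,\Phi,r_0).
\]
If $\Phi$ is a multiple of $I$, the constant is optimal: every safe rule satisfies
\[
\liminf_{\|\mu\|\to\infty}\|\mu\|^2\inf_P\Delta_P(\mu)\leqslant\sigma^4(d-2)^2.
\]
\end{prn}
The proof is in the Appendix.

\subsection{Further extensions}
\subsubsection{The singular case}
A competitor computed under a linear restriction has a singular covariance matrix, so that $\rho_1=0$. In this case, the obstruction in part 3 of Theorem~\ref{thm:dim} is the only one.

\begin{thm}\label{thm:sing}
Suppose that $\rho_1=0$. Then $\cE(A,\Phi,r_0)$ is combinable if $q\geqslant3$ and rigid if $q\leqslant2$.
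\end{thm}
\begin{proof}
Only $q\geqslant3$ needs proof. Let $\rho=\rho_3<1$, and write $x=(x_1,z)\in\R\times\R^2$. By the first step in the proof of Theorem~\ref{thm:dim}, it suffices to find a field on $\R^3$ for which
\[
\mathcal Lf:=\dv f-\rho\|\nabla_zf\|_*>0
\]
on the unit sphere. The operator $\mathcal L$ is superadditive and positively homogeneous. Let $s=(1-\rho)/4$, $0<\epsilon<1$ and $\ell=(x_1^2+\epsilon^2\|x\|^2)^{1/2}$. Consider the fields
\[
f^{(1)}=\big(0,\ z\,\ell^{s-1}\|x\|^{-1-s}\big),\qquad f^{(2)}=\big(x_1\ell^{-1}\|x\|^{-1},\ 0\big).
\]
On the unit sphere, $\max\{|x_1|,\epsilon\}\leqslant\ell\leqslant2$. The nonzero block of $\nabla_zf^{(1)}$ is symmetric, with eigenvalues $\ell^{s-1}$ and $\ell^{s-1}b$, where
\[
b=1-(1+s)\|z\|^2-(1-s)\epsilon^2\|z\|^2\ell^{-2}\geqslant-s-\epsilon^2\ell^{-2}.
\]
Hence
\[
\mathcal Lf^{(1)}=\ell^{s-1}(1-\rho+b-\rho|b|)\geqslant\ell^{s-1}(2s-2\epsilon^2\ell^{-2})\geqslant s-2\epsilon^2\ell^{s-3}.
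\]
For the second field,
\[
\partial_1f^{(2)}_1=\frac{\epsilon^2(1-x_1^2)}{\ell^3}-\frac{x_1^2}{\ell}\geqslant\frac{\epsilon^2}{\ell^3}-2,\qquad
\|\nabla_zf^{(2)}_1\|\leqslant\frac{\epsilon^2|x_1|}{\ell^3}+\frac{|x_1|}{\ell}\leqslant2.
\]
Thus $f=f^{(1)}+(s/8)f^{(2)}$ satisfies
\[
\mathcal Lf\geqslant s/2+\epsilon^2\ell^{-3}(s/8-2\ell^s).
\]
The last term is negative only if $\ell>\ell_0=(s/16)^{1/s}$, and it is then at least $-2\epsilon^2\ell_0^{s-3}$. So $\mathcal Lf>0$ for small $\epsilon$.
\end{proof}

\begin{cor}\label{cor:constants}
The family $\cE(A,\Phi,r_0)$ is combinable if $d>2$ and rigid if $d\leqslant1$. Neither constant can be improved.
\end{cor}
\begin{proof}
Use Theorem~\ref{thm:dim} and $t_i\leqslant1-\rho_i$. The values $(\rho_1,\rho_2,\rho_3)=(1/3,1/3,1/3)$ give a rigid family with $d=2$. The values $(0,1-\epsilon,1-\epsilon)$ give a combinable family with $d=1+2\epsilon$.
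\end{proof}

The boundary $d=2$ of the Stein rule meets the rigid region only in the proportional case, as the next result shows. Its proof is in the Appendix.

\begin{prn}\label{prn:boundary}
If $d=2$ and $q\geqslant3$, then $\cE(A,\Phi,r_0)$ is rigid if and only if $\rho_1=\dots=\rho_q$.
\end{prn}

\subsubsection{Arbitrary dependence}
If the correlation is unknown, there may be little reason to believe in a jointly elliptical law. We now replace that assumption by a tail bound.

\medskip
\noindent\textbf{\underline{Assumption $(\mathcal H_2)$}}: \emph{There is $M_0<\infty$ such that $P(\|U\|+\|V\|>s)\leqslant M_0s^{-3}$ for all $s>0$ and $P\in\cP$.}

\begin{thm}\label{thm:free}
Suppose that $\cE(A,\Phi,r_0)$ is combinable. Let $\cP$ be any family of centered laws with $\cov(U)=A$ that satisfies~\eqref{corr} and $(\mathcal H_2)$. Then $\cP$ is combinable.
\end{thm}

For $r_0=1$, condition~\eqref{corr} follows from $\cov(V)\preceq\Phi$. The competitor may then be any function of the data behind $\hat\beta$ and of other data, subject only to the variance and tail bounds. The next theorem shows that the tail bound is sharp.

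\begin{thm}\label{thm:tails}
Let $A$ and $\Phi$ be positive definite.
\begin{enumerate}
\item Let $Y\sim\mathcal N_k(0,I)$ be independent of $S>0$, with $\E S^2=1$. Let $\cP$ consist of all joint laws whose marginals are the laws of $SA^{1/2}Y$ and $S\Phi^{1/2}Y$. Then $\cP$ is combinable if $\cE(A,\Phi,1)$ is combinable and $\Pr(S>s)=O(s^{-3})$. Otherwise it is rigid.
\item The family of all centered laws with $U\sim\mathcal N_k(0,A)$ and $\cov(V)\preceq\Phi$ is rigid, whatever the dimension.
\end{enumerate}
\end{thm}
Both theorems are proved in the Appendix. Combining part 1 with Corollary~\ref{cor:iso} gives the following.

\begin{cor}
Let $U$ and $V$ be multivariate Student vectors with $n>2$ degrees of freedom, covariance matrices $A$ and $\rho^2A$ with $\rho>0$, and unknown dependence. The family is combinable if and only if $k(1-\rho)>2$ and $n\geqslant3$.
\end{cor}

\section{Numerical illustration}\label{sec:num}
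Suppose that $\Phi=A/m$, as when the competitor comes from a sample $m$ times larger, and that nothing is known about the correlation. Corollary~\ref{cor:iso} gives the smallest dimension in which the competitor can be used safely.
\begin{center}
\begin{tabular}{lccccccc}
\hline
$m$ & 1 & 1.1 & 1.25 & 2 & 4 & 9 & 10\\
\hline
smallest $k$ & none & 43 & 19 & 7 & 5 & 4 & 3\\
\hline
\end{tabular}
\end{center}
Thus $k=3$ suffices exactly when $m>9$, and $k=5$ suffices exactly when $m>25/9$.

For unequal precisions, take $k=3$. The values $(\rho_1,\rho_2,\rho_3)=(0.2,0.3,0.4)$ give $d=2.1$, so the family is combinable. The values $(0.3,0.4,0.5)$ give $t_1+t_2=88/91$, so the family is rigid, although the competitor has at most a quarter of the variance of $\hat\beta$ in every direction. The values $(0,0.99,0.99)$ give a combinable family, by Theorem~\ref{thm:sing}.

\section{Conclusion}\label{sec:concl}
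When the correlation is unknown, the condition $k\geqslant3$ is replaced by a condition on the relative precision of the two estimators. The condition is the same for all elliptical generators, and it remains sufficient under arbitrary dependence with $O(s^{-3})$ tails. It is explicit for proportional covariance matrices and for singular competitors.

Two points are left open. When $\rho_1>0$, $d<2$ and $t_1+\dots+t_{q-1}>1$, part 1 of Theorem~\ref{thm:dim} is an exact criterion, but we have no closed form for it. Also, apart from the rule in Proposition~\ref{prn:opt}, our rules are built to prove existence, and their gains may be small.

\appendix
\section{Appendix}
\begin{proof}[Proof of Proposition~\ref{prn:basic}]
1. Let $g$ be a rule for $(LU,LV)$ and put $\epsilon=\|L\|^{-2}$. The gain of $\epsilon L'g(Lx)$ for $(U,V)$ at $\mu$ is at least $\epsilon$ times the gain of $g$ at $L\mu$. The converse follows by using $L^{-1}$.

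2. Fix $P$. Safety and the triangle inequality give $\E\|g(\mu+W)\|^2\leqslant4\tr(A)$ for almost all $\mu$. Choose $s$ with $P(\|W\|\leqslant s)\geqslant1/2$, and integrate over $\mu$ in a ball of radius $1+s$. This shows that the integrals of $\|g\|^2$ over unit balls are uniformly bounded. Hence $\phi*g$ and its derivatives are bounded. The bound on its gain is Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:hs}]
Write $\delta=\hat\beta-g(\hat\beta,D)$. Let $\pi_n$ be the density proportional to $e^{-\|x\|/n}$. Put $g_n(z)=\int g(x,z)\pi_n(x)\,dx$ when the integral converges absolutely, and $g_n(z)=0$ otherwise. Average the risk over $\beta\sim\pi_n$. Since $\pi_n(x-U)\geqslant e^{-\|U\|/n}\pi_n(x)$, Jensen's inequality gives
\begin{equation}\label{hs}
\E\big[e^{-\|U\|/n}\|U-g_n(\mu+W)\|^2\big]\leqslant\sup_\beta\mathrm{MSE}(\delta)\leqslant\tr(A).
\end{equation}
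For one fixed $P$, restrict the expectation to an event $\{\|U\|+\|W\|\leqslant s\}$ of positive probability, and integrate over $\mu$ in a ball. This shows that $(g_n)$ is bounded in $L^2$ on every ball. By weak compactness and Mazur's lemma, there are convex combinations $\bar g_n$ of $\{g_j:j\geqslant n\}$ that converge almost everywhere to a rule $\bar g$. By convexity, $\bar g_n$ also satisfies~\eqref{hs}.

For each $P$ and almost every $\mu$, the vector $\mu+W$ avoids any given null set almost surely. This holds for every $\mu$ if $W$ has a density. For such $\mu$, Fatou's lemma gives $\E\|U-\bar g(\mu+W)\|^2\leqslant\sup_\beta\mathrm{MSE}(\delta)$. Thus $\bar g$ is safe, and so it vanishes almost everywhere. The same inequality now gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:kernel}]
If $Z$ is Gaussian, choose $b>\max\|\Xi\|$, and let $\kappa$ and $\lambda_P$ be the densities of $\mathcal N_k(0,bI)$ and $\mathcal N_k(0,bI-\Xi)$. Both convolutions then equal $\kappa$.

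Otherwise, the eigenvalues of the matrices $\Xi$ on their common column space lie in a compact subinterval of $(0,\infty)$. Since $Z^*$ is a mixture of uniform laws on centered balls, its marginals have radially nonincreasing densities. Therefore all the $\omega_P^*$ are bounded by one finite measure $\omega_0$.

We invert the $\omega_P^*$ at low frequencies by a Neumann series, as in the usual proof of Wiener's lemma. Let $\eta$ be a real Schwartz function whose Fourier transform equals one on the unit ball, and put $\eta_b(x)=b^{-k}\eta(x/b)$. Define
\[
e_P=\eta_b-\eta_b*\omega_P^*,\qquad e(x)=\int|\eta_b(x)-\eta_b(x-y)|\,\omega_0(dy).
\]
Then $|e_P|\leqslant e$. By dominated convergence, we can fix $b$ so large that $\int e<1/3$.

Let $\psi\neq0$ be a real Schwartz function whose Fourier transform is supported in the ball of radius $1/(2b)$. Let $\kappa$ be the probability density proportional to
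\[
\psi^2*\exp(-\|\cdot\|)*\sum_{n\geqslant0}(3e)^{*n},
\]
where the term $n=0$ is the unit mass at zero. Then $\kappa>0$, $e*\kappa\leqslant\kappa/3$, and $\kappa(x+y)\geqslant\exp(-\|y\|)\kappa(x)$. Put $\lambda_P=\sum_{n\geqslant0}e_P^{*n}*\kappa$. We have
\[
|\lambda_P-\kappa|\leqslant\sum_{n\geqslant1}3^{-n}\kappa=\kappa/2.
\]
The Fourier transform $\widehat\kappa$ is supported in the ball of radius $1/b$, where $1-\widehat{e_P}=\widehat{\omega_P^*}$. Since $\widehat{\lambda_P}=\widehat\kappa/(1-\widehat{e_P})$, we get $\lambda_P*\omega_P^*=\kappa$. In particular, $\lambda_P$ is a probability density. Finally, $\lambda_P*\omega_P\geqslant\frac12\kappa*\omega_P\geqslant\frac12\exp(-\E\|W\|)\kappa\geqslant c\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:opt}]
After scaling and rotation, $\sigma=1$ and the coordinates are canonical. Since $q=k\geqslant3$, $\Xi$ is nonsingular and Stein's identity applies to $x/\|x\|^2$. By~\eqref{js}, $\Delta_P(\mu)\geqslant(d-2)^2\E\|D\|^{-2}$. Jensen's inequality gives the first claim.

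For the second, we reduce to a Riccati inequality, in the manner of Stein~(1956). Let $\rho$ be the common value of the $\rho_i$. If the claim fails, it fails for a smooth safe rule $g$, by Proposition~\ref{prn:basic}. Take the Gaussian $\kappa$ and $\lambda_P$ above, and put $G=\kappa*g$. The $\lambda_P$ have bounded covariance matrices and $\Delta_P\geqslant0$. So there is $b>(d-2)^2$ such that, for all large $\|x\|$ and all $P$,
\[
2\ip{C}{\nabla G(x)}-\|G(x)\|^2\geqslant(\lambda_P*\Delta_P)(x)\geqslant b/\|x\|^2.
\]
At $x=r\theta$, choose $C=(1-\rho)I+2\rho\theta\theta'$. Let $a(r)$ be the spherical mean of $\theta'G(r\theta)$. The spherical means of $\theta'(\nabla G)\theta$ and $\dv G$ are $\dot a$ and $\dot a+(k-1)a/r$. Averaging the inequality, we find that $\psi=ra$ satisfies
\[
2(1+\rho)r\dot\psi\geqslant\{\psi-(d-2)\}^2+b-(d-2)^2
\]
for all large $r$. Such a function becomes infinite at a finite value of $r$, a contradiction.
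\end{proof}

\begin{proof}[Proof of Proposition~\ref{prn:boundary}]
If the $\rho_i$, $i\leqslant q$, are equal, then $(q-1)t_1=1$ and Theorem~\ref{thm:dim} applies. Conversely, suppose that the family is rigid. Then $\rho_1>0$ by Theorem~\ref{thm:sing}, and Proposition~\ref{prn:dual} applies on $\R^q$ to $\{I-BR_q:\|B\|\leqslant1\}$.

Put $O_\theta=I-2\theta\theta'$. For $f=x/\|x\|^2$ and $d=2$, we have $\ip{C}{\nabla f(\theta)}=\sum_i\rho_i\{1-(B'O_\theta)_{ii}\}\geqslant0$. Its $\nu$-integral is zero. A contraction with unit diagonal is the identity, so $B=O_\theta$ for $\nu$-almost all $(\theta,C)$. Let $u$ be the image of $d\nu\,dr/r$ under $x=r\theta$. Then~\eqref{divfree} says that, as distributions on $\R^q\setminus\{0\}$,
\[
(1-\rho_i)\|x\|^2\partial_iu+2x_i\{u+\dv(uR_qx)\}=0,\qquad i\leqslant q.
\]
Hence $(1-\rho_i)x_j\partial_iu=(1-\rho_j)x_i\partial_ju$ for all $i,j$. So $u$ is invariant under the rotations of the quadratic form $Q(x)=\sum x_i^2/(1-\rho_i)$. It is also invariant under dilations, and is therefore a positive multiple of $Q^{-q/2}dx$. Substitution in the displayed equation gives $q\|x\|^2=2Q(x)$. Thus $\rho_i=1-2/q$ for all $i\leqslant q$.
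\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use a Taylor expansion, following Stein~(1956) and Brown~(1966). Work in the first $q$ canonical coordinates. There, every $P\in\cP$ has $C=I-BR_q$ with $\|B\|\leqslant1$, and Theorem~\ref{thm:dim} provides a positive field. Take $G$ from Proposition~\ref{prn:reg} and put $G_b(x)=G(x/b)/b$ for $b\geqslant3$. Then $G_b$ satisfies the bounds of that proposition with $b+\|x\|$ in place of $1+\|x\|$.

Let $N=b+\|\mu\|$, $T=\|U\|+\|V\|$, and
\[
\mathcal R=G_b(\mu+W)-G_b(\mu)-\nabla G_b(\mu)W.
\]
If $T\leqslant N/2$, then $\|\mathcal R\|\leqslant KT^2/N^3$. In all cases, $\|\mathcal R\|\leqslant K/b+KT/N^2$. Integrating the tail bound $(\mathcal H_2)$ gives
\[
\E[T^3;T\leqslant N/2]\leqslant K\log N,\quad \E[T;T>N/2]\leqslant K/N^2,\quad \E[T^2;T>N/2]\leqslant K/N.
\]
These constants do not depend on $b$. Thus $\E(\|U\|\,\|\mathcal R\|)\leqslant KN^{-2}b^{-1}\log b$. Since $\E U=0$, for a large fixed $b$ we have
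\[
\E[U'G_b(\mu+W)]=\ip{C}{\nabla G_b(\mu)}+\E(U'\mathcal R)\geqslant c/N^2.
\]
Also, $\E\|G_b(\mu+W)\|^2\leqslant KN^{-2}\E(1+T)^2\leqslant K/N^2$. Take $g=\epsilon G_b$ with $\epsilon$ small.
\end{proof}

\begin{prn}\label{prn:avg}
Let $U$ and $V$ be independent with finite variances, with $U$ elliptical and centered and $V$ symmetric. Let $g$ be a smooth safe rule for this law, with gain $\Delta_0$. The averages of $\|g\|^2$ and of $\Delta_0$ over any ball of radius $r\geqslant1$ are at most $K/r^2$.
\end{prn}
\begin{proof}
Conditioning on $V$ shows that~\eqref{risk} holds with $C=A$, where $\omega$ and $\omega^*$ are the laws of $U-V$ and $U^*-V$. Let $\pi_r$ be the density proportional to $e^{-\|x\|/r}$, and put $\pi=\pi_r*\sum_{n\geqslant0}2^{-n-1}(\omega^*)^{*n}$. Then $\|\nabla\pi\|\leqslant\pi/r$, $\pi*\omega^*\leqslant2\pi$ and $\pi*\omega\geqslant e^{-\E\|W\|}\pi$. With $H=\pi*\|g\|^2$, integration by parts gives
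\[
0\leqslant\pi*\Delta_0\leqslant Kr^{-1}H^{1/2}-cH.
\]
So $H$ and $\pi*\Delta_0$ are at most $K/r^2$ everywhere. Finally, $\pi\geqslant\pi_r/2\geqslant cr^{-k}$ on the centered ball of radius $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
1. If $\Pr(S>s)=O(s^{-3})$, then $(\mathcal H_2)$ holds because $\E\|Y\|^3<\infty$. Theorem~\ref{thm:free} gives the positive assertion. The family $\cP$ contains $\cE(A,\Phi,1)$ for the generator $S\,\mathcal N_{2k}(0,I)$, so it is rigid if that family is. It remains to show that a nonzero smooth safe rule $g$ forces the tail bound.

Translates of safe rules are safe, so we may assume that $g(0)\neq0$. Put $\theta=g(0)/\|g(0)\|$. Let $F_U$ and $F_V$ be the marginal laws, and let $\Delta_0$ be the gain under $F_U\otimes F_V$. For $r\geqslant1$, Proposition~\ref{prn:avg} gives $\mu$ with $\|\mu\|\leqslant r$ and $\Delta_0(\mu)\leqslant K/r^2$. Let $\xi$ be uniform on the ball with center $-r\theta$ and radius $r$. Let $\alpha$, $\alpha_\mu$ and $\Gamma_\mu$ be the laws of $\xi$, $\xi+\mu$ and $(\xi,\xi+\mu)$.

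On the centered ball of radius $3r$, both marginal densities are at least $cr^{-k}\Pr(r\leqslant S<2r)$. So, for a fixed small $c_0\leqslant1/2$ and $p=c_0\Pr(r\leqslant S<2r)$, we have $p\alpha\leqslant F_U$ and $p\alpha_\mu\leqslant F_V$. Hence
\[
P=p\,\Gamma_\mu+(1-p)^{-1}(F_U-p\alpha)\otimes(F_V-p\alpha_\mu)
\]
belongs to $\cP$. We integrate $2U'g(D)-\|g(D)\|^2$, with $D=\mu+U-V$, against each term. Under $\Gamma_\mu$, we have $D=0$ and $\E U=-r\theta$, so the integral is at most $-2r\|g(0)\|$. Under $\alpha\otimes F_V$, $F_U\otimes\alpha_\mu$ and $\alpha\otimes\alpha_\mu$, the law of $D$ is a mixture of uniform laws on balls of radius $r$. There $\E\|g(D)\|^2\leqslant K/r^2$ and $\E\|U\|^2\leqslant Kr^2$, so these three integrals are bounded in absolute value by $K$. Therefore
\[
0\leqslant\Delta_P(\mu)\leqslant-2pr\|g(0)\|+K/r^2+Kp.
\]
It follows that $\Pr(r\leqslant S<2r)=O(r^{-3})$. Summing over $r,2r,4r,\dots$ gives the tail bound.

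2. Suppose again that $g$ is a smooth safe rule with $g(0)\neq0$. Let $\Delta_0$ now be the gain when $V=0$, to which Proposition~\ref{prn:avg} applies. Fix $t>0$, and define $\alpha$ and $\Gamma_\mu$ as above, with $\xi$ uniform on the ball with center $-t\theta$ and radius one. Let $4\epsilon$ be the smallest eigenvalue of $\Phi$, and put $p=\epsilon/r^2$. For large $r$ and $\|\mu\|\leqslant r$,
\[
p\,\Gamma_\mu+(F_U-p\alpha)\otimes\delta_0
\]
is a law with $U\sim\mathcal N_k(0,A)$ and $\E\|V\|^2\leqslant4\epsilon$, where $\delta_0$ is the unit mass at zero. Moving the mean of $V$ into $\gamma$ leaves $(U,D)$ unchanged and gives a member of the family. So the gain is nonnegative. Averaging it over $\|\mu\|\leqslant r$, we get
\[
0\leqslant K/r^2-2pt\|g(0)\|+Kp(t+1)/r,
\]
with $K$ independent of $r$ and $t$. Multiply by $r^2$ and let $r\to\infty$. Then $2\epsilon t\|g(0)\|\leqslant K$ for every $t$, a contradiction.
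\end{proof}

\end{document}
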